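# The widest hard phase of the multi-class teacher-student perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teacher-student perceptron with discrete weights, perfect generalisation becomes possible at a sample complexity $\alpha_{\rm IT}$, while approximate message passing (AMP) may need a larger one, $\alpha_{\rm alg}$. Cornacchia et al. found $\alpha_{\rm alg}/\alpha_{\rm IT}\approx1.18$ for three classes and Rademacher weights. We determine how large this ratio can be over all teacher priors, and hence how far any learner can improve on AMP. For $k$ classes and i.i.d. weights the supremum is a constant $\Gamma_k$ given by a one-dimensional variational formula, with $\Gamma_2=\pi\ln2$ and $2\le\Gamma_k\le3$ for every $k$. If the classes may be arbitrarily correlated, the supremum is instead $2\ln k+O(1)$. Both statements combine a lower bound valid for all learners with explicit teachers that match it.

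## 1 Introduction

The perceptron with binary weights is a standard example of a gap between what is statistically possible and what known algorithms achieve. With $\alpha$ Gaussian samples per dimension, the optimal error vanishes above $\alpha_{\rm IT}\approx1.249$, whereas AMP needs $\alpha_{\rm alg}\approx1.493$ [2, 3]. Cornacchia et al. [1], building on [4], extended the analysis to $k$ classes. For $k=3$ and Rademacher weights they located a *hard phase* between $2.45$ and $2.89$. Their equations allow a general joint law for the weights of the $k$ classes, but must be solved separately for each law.

This leaves open whether the hard phase is narrow because of the prior or because of the model. For noiseless linear measurements of a discrete signal, the ratio of the two thresholds is infinite. For classification, the closest results concern two classes and very sparse weights. The information-theoretic threshold in that limit is known [5, 6], and a linear estimator recovers sparse binary vectors from an order-optimal number of samples [7]. We know of no bound that holds for all priors, even for two classes. Our **main contributions** are the following.

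**C1** For i.i.d. weights from any law, no learner generalises perfectly from fewer than $1/\Gamma_k$ times the samples that AMP needs, and $\Gamma_k\le3$ for all $k$. A similar bound holds for the mean-squared error along the whole learning curve.

**C2** We construct i.i.d. teachers showing that $\Gamma_k$ is optimal for every $k$. For the classical perceptron the optimal constant is $\pi\ln2\approx2.18$.

**C3** For correlated classes we show that the largest ratio lies between $2\ln k-3$ and $2\ln k+16$.

The main step is to remove the prior from the problem. What remains is a comparison between the entropy and the Fisher information of a convex partition of Gaussian space. The reduction uses an interpolation in the tradition of [9, 3], with a weak Gaussian side channel to control correlations as in [10]. The geometric part adapts an argument of [11] for symmetric convex sets. The examples use the information-density method of [5] and the scalar all-or-nothing effect of [8]. No replica formula is assumed.

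**The data model —** The teacher $W\in\mathbb R^{d\times k}$ has i.i.d. rows with law $P$. The training set $D_n$ consists of $n=\lfloor\alpha d\rfloor$ independent inputs $x_\mu\sim\mathcal N(0,I_d)$ and their labels $y_\mu=\arg\max_l(W^\top x_\mu)_l$. We let $d\to\infty$ with $k,P,\alpha$ fixed.

Let $\Pi$ be the projection of $\mathbb R^k$ onto $\mathbf 1^\perp$. Replacing each row $w$ by $\Pi w$ does not change the labels, and we always do so. Let $L\subseteq\mathbf 1^\perp$ be the span of the support of the projected row. Covariances are regarded as operators on $L$, and $Q=\mathbb E\,ww^\top$.

**Bayes-optimal performance —** Let $\varepsilon_d(\alpha)$ be the smallest probability of misclassifying a fresh input, over all learners. With $\bar W=\mathbb E[W\mid D_n]$, set
$$\mathcal V_d(\alpha)=\tfrac1d\,\mathbb E\,(W-\bar W)^\top(W-\bar W),\qquad \alpha_{\rm IT}=\inf\{\alpha:\varepsilon_d(\alpha)\to0\}.$$

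**Approximate message passing —** For $0\preceq V\preceq Q$, let $\omega\sim\mathcal N(0,Q-V)$, let $\xi$ be an independent standard Gaussian vector, and let $y=\arg\max(\omega+V^{1/2}\xi)$. Write $p_l(\omega)=\mathbb P(y=l\mid\omega)$. The entropy and, for $V\succ0$, the Fisher information of this output channel are
$$H(V)=-\mathbb E\ln p_y(\omega),\qquad J(V)=\mathbb E\big[\nabla\ln p_y\,\nabla\ln p_y^\top\big].$$
Let $I_P(R)$ and $M(R)$ be the mutual information and the mean posterior covariance of $w\sim P$ observed through $R^{1/2}w+\xi$. The state evolution of [1], in the variable $V=Q-q$, reads
$$V_0=\operatorname{Cov}(w),\qquad V_{t+1}=M\big(\alpha J(V_t)\big).\tag{1}$$
Both $M$ and $J$ are non-increasing (see Lemma A.1 for $J$), so $V_t$ decreases to a limit $V_\infty(\alpha)$. As in [1], the algorithmic threshold is
$$\alpha_{\rm alg}=\inf\{\alpha:V_\infty(\alpha)=0\}.$$
Our statements about AMP are statements about (1). That this recursion tracks the algorithm is standard [12, 4] and is not used in the proofs.

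## 2 Main theoretical results

**Assumptions:**

- **(A1)** $P$ has a finite second moment.
- **(A2)** No two coordinates of $w$ agree almost surely, and $\operatorname{Cov}(w)\succ0$ on $L$.

Assumption (A2) holds for all non-constant i.i.d. weights. It gives $0\prec V_t\preceq Q$ for every $t$.

### 2.1 Exchangeable classes

Call $P$ *exchangeable* if it is invariant under permutations of the classes. Let $H_k(v)$ denote $H(v\,\mathrm{Id})$ for $L=\mathbf 1^\perp$ and $Q=\mathrm{Id}$, and define
$$\Gamma_k=\sup_{0<v<1}\frac{H_k(v)}{vH_k'(v)}.$$

**Theorem 2.1.** *Let $k\ge2$.*

*(i) Assume (A1)–(A2), and that $P$ is exchangeable or $k=2$. Then $\alpha_{\rm alg}\le\Gamma_k\,\alpha_{\rm IT}$. Moreover, for all $\alpha'>\Gamma_k\alpha$,*
$$\liminf_{d\to\infty}\operatorname{tr}\mathcal V_d(\alpha)\ \ge\ \Big(1-\frac{\Gamma_k\alpha}{\alpha'}\Big)\operatorname{tr}V_\infty(\alpha').\tag{2}$$

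*(ii) For every $\delta>0$ there is a teacher with i.i.d. weights taking four values for which $0<\alpha_{\rm IT}<\infty$ and $\alpha_{\rm alg}\ge(\Gamma_k-\delta)\,\alpha_{\rm IT}$.*

*(iii) $\Gamma_2=\pi\ln2$, and $2\le\Gamma_k\le3$ for all $k$.*

### 2.2 Correlated classes

**Theorem 2.2.** *(i) Under (A1)–(A2), $\alpha_{\rm alg}\le(2\ln k+16)\,\alpha_{\rm IT}$.*

*(ii) For every $k\ge3$ there is a prior $P$ with four atoms for which $0<\alpha_{\rm IT}<\infty$ and $\alpha_{\rm alg}\ge(2\ln k-3)\,\alpha_{\rm IT}$.*

In particular, if some learner generalises perfectly at finite sample complexity, then so does AMP.

### 2.3 The lower bound

Part (i) of each theorem comes from the following comparison of two sample complexities.

**Proposition 2.3.** *Assume (A1)–(A2) and $0<\alpha\le\alpha'$. Let $V_t$ be the iterates of (1) at $\alpha'$, and let $J_t=J(V_t)$. For every $t$,*
$$\liminf_{d\to\infty}\operatorname{tr}\big(J_t\mathcal V_d(\alpha)\big)\ \ge\ \operatorname{tr}(J_tV_{t+1})-\frac{2\alpha}{\alpha'}H(V_t).\tag{3}$$
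*If $\Gamma\ge1$ and $2H(V)\le\Gamma\operatorname{tr}(J(V)V)$ for all $0\prec V\preceq Q$, then $\alpha_{\rm alg}\le\Gamma\alpha_{\rm IT}$.*

**Proof outline.** The decision regions are convex, which makes $H$ concave in the matrix $V$ (Appendix A). Any tangent to $H$ then bounds the information in one label by that of a weak Gaussian observation of $W$, plus a constant. We replace the labels by such observations one at a time, taking the tangent where AMP is stuck. This gives (3) (Appendix B). The inequalities between $H$ and $J$ are proved in Appendix C.

## 3 Teachers with the widest hard phase

The extremal teachers have two components. The first is so sparse that it costs almost no samples, and it plays the role of $\omega$. The second determines the thresholds: exhaustive search learns it at a rate set by $H$, and AMP at a rate set by $J$.

For small $\rho>0$ and $j\le r$, take independent variables $u_j\sim\rho^{-1}\mathrm{Bernoulli}(\rho^2)$ and $s_j\sim\rho^{-1/2}\mathrm{Bernoulli}(\rho)$. Let
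$$w=\sum_{j=1}^r(u_jb_j+s_ja_j),$$
with one of two choices of vectors.

- **Teacher I.** Take $r=k$, $a_j=\sqrt v\,\Pi e_j$ and $b_j=\sqrt{1-v}\,\Pi e_j$, where $0<v<1$. This is the projection of a row of i.i.d. weights taking four values.
- **Teacher II.** Take $k\ge3$, $r=1$, $a_1=(\sin\frac{2\pi l}k)_{l\le k}$ and $b_1=(\cos\frac{2\pi l}k)_{l\le k}$.

Both satisfy (A1)–(A2), and $L$ does not depend on $\rho$. As $\rho\to0$, $Q$ tends to $Q_0=V_*+\sum_jb_jb_j^\top$, where $V_*=\sum_ja_ja_j^\top$. Let $H_*=H(V_*)$, computed with $Q_0$. Put $j_*=2vH_k'(v)/k$ for Teacher I and $j_*=1$ for Teacher II.

**Proposition 3.1.** *With $h_\rho=\rho\ln(1/\rho)$, both teachers satisfy*
$$\limsup_{\rho\to0}\frac{\alpha_{\rm IT}}{h_\rho}\le\frac r{H_*},\qquad\liminf_{\rho\to0}\frac{\alpha_{\rm alg}}{h_\rho}\ge\frac2{j_*}.$$

The proof is in Appendix D.

*Proof of Theorems 2.1(ii) and 2.2(ii).* For small $\rho$ we have $\alpha_{\rm alg}>0$, so $\alpha_{\rm IT}>0$ by Theorem 2.2(i). The ratio of the thresholds is at least $2H_*/(rj_*)-o(1)$. For Teacher I the leading term is $H_k(v)/(vH_k'(v))$, and we optimise over $v$.

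For Teacher II, the fields under $Q_0$ are $g_1b_1+g_2a_1$ with $g\sim\mathcal N(0,I_2)$, and $\omega=g_1b_1$. The label says which of $k$ equal sectors contains the polar angle $\psi$ of $g$. Hence $H_*\ge\ln k-I(\psi;g_1)$. The radius $|g|$ has differential entropy $1+\gamma/2-\frac12\ln2$, where $\gamma$ is Euler's constant, and $\mathbb E\ln|\cos\psi|=-\ln2$. Therefore
$$I(\psi;g_1)=\tfrac12\ln(2\pi e)-1-\tfrac\gamma2+\tfrac32\ln2<1.2,$$
and $2H_*>2\ln k-2.4$. ∎

## 4 Results for two and three classes

**Two classes —** No symmetry is needed when $k=2$, so Theorem 2.1 covers the classical perceptron with any non-constant weight law of finite variance. The widest hard phase has ratio $\pi\ln2$, compared with about $1.20$ for Rademacher weights.

**Three classes —** The expected maximum of three independent standard Gaussians is $3/(2\sqrt\pi)$. By symmetry this gives $2H_3'(1)=27/(8\pi)$, and so $\Gamma_3\ge\frac{16\pi}{27}\ln3\approx2.045$. Changing the law of the i.i.d. weights can thus raise the ratio $1.18$ of [1] above $2$, but never above $3$.

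**Priors without a transition —** Inequality (2) remains informative when $\alpha_{\rm IT}=\infty$. For any exchangeable prior, AMP with six times as many samples has at most twice the Bayes-optimal mean-squared error.

**What remains open —** We have not evaluated $\Gamma_k$ in closed form for $k\ge3$. Also, our examples concern AMP, the usual benchmark for first-order methods [13]. They do not prove hardness for all polynomial-time algorithms.

## Appendix A Properties of the output channel

Classes that have probability zero are omitted from all sums. For $V\succ0$, let $c_l$ and $\Sigma_l$ be the mean and covariance of $\xi$ given $\omega$ and $y=l$. Then
$$\zeta_l:=\nabla\ln p_l=V^{-1/2}c_l,\qquad N_l:=\nabla^2\ln p_l=V^{-1/2}(\Sigma_l-\mathrm{Id})V^{-1/2}.\tag{4}$$
The decision regions are convex, so $p_l$ is log-concave by Prékopa's theorem. Thus $N_l\preceq0$ and $\Sigma_l\preceq\mathrm{Id}$.

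**Lemma A.1.**

*(a) $H$ is jointly continuous in $(Q,V)$ on $\{Q\succ0,\ 0\preceq V\preceq Q\}$, and vanishes only at $V=0$.*

*(b) For $V\succ0$, $\nabla H=J/2$ and $0\preceq J\preceq V^{-1}$. Moreover $J$ is jointly continuous and non-increasing in $V$.*

*(c) $H$ is non-decreasing and concave. In particular, for $V\succ0$,*
$$H(V')\le H(V)+\tfrac12\operatorname{tr}J(V)(V'-V).\tag{5}$$

*(d) If $L=\mathbf 1^\perp$, $Q=\mathrm{Id}$ and $0\preceq V'\preceq V=v\,\mathrm{Id}$, then $H(V')\ge H(V)\operatorname{tr}V'/\operatorname{tr}V$.*

*Proof.* (a) Write $\omega=(Q-V)^{1/2}g$ with $g$ standard Gaussian. Ties have probability zero, so along a convergent sequence of parameters the label converges for almost every $(g,\xi)$. Hence $p_l$ converges in $L^1(g)$, and $H$ converges.

If $V\ne0$, then $V\succeq ee^\top$ for some nonzero $e\in L$. For any $z$ and large $t$, the vectors $z\pm te$ have different labels, because $e\perp\mathbf 1$. So $H(V)>0$.

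(b), (c) The bound $J\preceq V^{-1}$ follows from (4). The conditional moments of $\xi$ grow at most polynomially in $\omega$. This gives the continuity of $J$ and justifies the following differentiations.

Along a segment $V+tA$, let $\mathcal D=\partial_t-\frac12\operatorname{tr}(A\nabla^2)$. The heat equation gives $\mathcal Dp_l=0$, and $\frac d{dt}\mathbb E\,G(\omega,t)=\mathbb E\,\mathcal DG$. For symmetric $B$, the chain rule gives
$$\mathcal D(p_l\ln p_l)=-\tfrac12p_l\,\zeta_l^\top A\zeta_l,\qquad\mathcal D(p_l\,\zeta_l^\top B\zeta_l)=-p_l\operatorname{tr}(AN_lBN_l).$$
Therefore
$$\frac{dH}{dt}=\tfrac12\operatorname{tr}(AJ),\qquad\frac d{dt}\operatorname{tr}(BJ)=-\mathbb E\operatorname{tr}(AN_yBN_y).$$
The last expression is non-positive if $A,B\succeq0$, so $J$ is non-increasing. It is also non-positive for any symmetric $A=B$, because $N_y\preceq0$. This gives concavity, which extends to singular $V$ by (a).

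(d) By permutation symmetry, $J(\lambda V)$ is a multiple of the identity. For $V'\succ0$,
$$2H(V')=\int_0^1\operatorname{tr}(J(\lambda V')V')\,d\lambda\ge\int_0^1\operatorname{tr}(J(\lambda V)V')\,d\lambda=2H(V)\frac{\operatorname{tr}V'}{\operatorname{tr}V}.$$
The general case follows by continuity. ∎

**Lemma A.2.** *Let $z,z'$ be centred and jointly Gaussian, each with covariance $Q\succ0$ on $L$. Then*
$$\mathbb P(\arg\max z\ne\arg\max z')\ge c\,(\mathbb E|z-z'|^2)^{1/2},$$
*where $c>0$ can be chosen locally uniformly in $Q$.*

*Proof.* The decision regions form a polyhedral fan in $L$ that does not depend on $Q$. Take two full-dimensional regions $l,m$ sharing a facet, and put $\Delta=z_l-z_m$ and $\Delta'=z'_l-z'_m$. Write $\Delta'=\Delta\cos\phi+G\sin\phi$, where $\phi\in[0,\pi]$ and $G$ is a copy of $\Delta$ independent of $\Delta$. Also write $z=z^\circ+\Delta e$ with $z^\circ$ independent of $\Delta$. The pair $(z^\circ,G)$ is then independent of $\Delta$.

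Let $\Omega$ be the event that $z^\circ$ is close to a fixed relative interior point of the facet. For some $c_0>0$ we have $\mathbb P(\Omega,|G|\ge c_0)\ge c_0$, and on $\Omega\cap\{0<|\Delta|<c_0\}$ the label of $z$ is $l$ or $m$ according to the sign of $\Delta$. On the event
$$\Omega\cap\{|G|\ge c_0,\ \ \Delta G<0,\ \ |\Delta|<c_0\sin\min(\phi,\pi/2)\}$$
we have $\Delta\Delta'<0$, so the labels differ. Its probability is at least $c\phi\ge c'(\mathbb E(\Delta-\Delta')^2)^{1/2}$.

It remains to see that the functionals $z_l-z_m$ of adjacent regions span the dual of $L$. The adjacency graph is connected. If all these functionals vanish at $z$, the coordinates of $z$ belonging to full-dimensional regions are therefore equal. These coordinates include a maximiser of $z$ and a maximiser of $-z$. So $z$ is constant, and hence zero. ∎

The disagreement probability is continuous in the joint covariance wherever both marginals are non-degenerate, by the argument of Lemma A.1(a).

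## Appendix B Proof of the lower bound

Let $G_R=WR^{1/2}+\Xi$, with $\Xi$ standard Gaussian on $L^d$. For $R,R'\succeq0$, observing $G_{R+R'}$ is equivalent to observing $G_R$ and $G_{R'}$ with independent noises. Given any observation of $W$, write $\mathcal V$ for its normalised error matrix and $\mathcal C$ for the posterior covariance of $W$ as a vector in $L^d$. We use two standard identities [14, 10], both valid with side information:
$$\nabla_RI(W;G_R)=\frac d2\,\mathcal V,\qquad\frac d{ds}\,\mathbb E\operatorname{tr}\mathcal C=-\mathbb E\|\mathcal C\|_F^2\quad\text{for }G_{s\,\mathrm{Id}}.\tag{6}$$
Fix $0\prec V\preceq Q$, and put $J=J(V)$ and $Q_d=W^\top W/d$. Shannon entropy is denoted by $\mathsf H$.

**Lemma B.1.** *For each $\delta>0$ there is $C_\delta$ such that, for every $d$, every observation $O$ of $W$ and a fresh sample $(x,y)$,*
$$\mathsf H(y\mid x,O)\le H(V)+\tfrac12\operatorname{tr}J(\mathcal V-V)+\delta+C_\delta\Big[\big(d^{-2}\,\mathbb E\|\mathcal C\|_F^2\big)^{1/4}+\mathbb E\|Q_d-Q\|\Big].$$

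*Proof.* Condition on $O=o$ and let $\bar W$ be the posterior mean. Put
$$q=\bar W^\top\bar W/d,\qquad m=\bar W^\top W/d,\qquad e=\mathbb E\big[\|m-q\|+\|Q_d-Q\|\ \big|\ o\big].$$
Since $q\preceq\mathbb E[Q_d\mid o]$, we have $\|q\|\le\|Q\|+e$. Given $W$, the pair $(\omega,z)=(\bar W^\top x,W^\top x)/\sqrt d$ is Gaussian with covariance blocks $q,m,Q_d$.

Consider any sequence of posteriors, in any dimensions, along which $e\to0$ and $q\to q_\infty$. Then $(\omega,y)$ converges in law to the output channel with parameter $Q-q_\infty$. Mutual information is weakly lower semicontinuous and $y$ takes finitely many values. Hence
$$\limsup\mathsf H(y\mid x,o)\le\limsup\mathsf H(y\mid\omega,o)\le H(Q-q_\infty).$$
By compactness and (5), there is $e_0>0$ such that
$$\mathsf H(y\mid x,o)\le H(V)+\tfrac12\operatorname{tr}J(Q-q-V)+\delta$$
whenever $e\le e_0$. For $e>e_0$ the same bound holds after adding $C_\delta e$, since the left side is at most $\ln k$.

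Now average over $o$, using $\mathbb Eq=Q-\mathcal V$. Each entry of $m-q$ has posterior mean zero and posterior variance at most $\|\mathcal C\|_F\operatorname{tr}q/d$. The Cauchy–Schwarz inequality then bounds $\mathbb Ee$ by a constant times the bracket in the statement. ∎

**Lemma B.2.** $\displaystyle\ \limsup_{d\to\infty}\frac1dI(W;D_n)\le I_P(\alpha J)+\alpha\Big(H(V)-\tfrac12\operatorname{tr}JV\Big).$

*Proof.* Let $F(i,R)=I(W;D_i,G_R)$, and let $\mathcal V(i,R)$ be the corresponding error matrix. For $s\in[0,s_0]$ put $R_i=s\,\mathrm{Id}+(n-i)J/d$. The labels are noiseless, so
$$F(i+1,R_{i+1})-F(i,R_{i+1})=\mathsf H(y\mid x,D_i,G_{R_{i+1}}).$$
By (6) and the monotonicity of the error matrix,
$$F(i,R_i)-F(i,R_{i+1})\ge\tfrac12\operatorname{tr}J\mathcal V(i,R_i).$$
Subtracting and applying Lemma B.1 gives
$$F(i+1,R_{i+1})-F(i,R_i)\le H(V)-\tfrac12\operatorname{tr}JV+\delta+\tfrac12\operatorname{tr}J\big(\mathcal V(i,R_{i+1})-\mathcal V(i,R_i)\big)+C_\delta E_i(s),$$
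where $E_i(s)$ is the bracket of that lemma.

Average over $s\in[0,s_0]$. The function $g(s)=\operatorname{tr}J\mathcal V(i,R_{i+1})$ takes values in $[0,\operatorname{tr}JQ]$, and $\operatorname{tr}J\mathcal V(i,R_i)\ge g(s+\|J\|/d)$. The difference of traces therefore has average $O(1/(s_0d))$. By (6), $\int_0^{s_0}\mathbb E\|\mathcal C\|_F^2\,ds\le d\operatorname{tr}Q$. Together with the law of large numbers for $Q_d$, this shows that $E_i$ has average $o(1)$, uniformly in $i$.

Sum over $i<n$, and use $F(n,R_n)\ge I(W;D_n)$ and $F(0,R)=d\,I_P(R)$. Finally let $d\to\infty$, and then $s_0,\delta\to0$. ∎

*Proof of Proposition 2.3.* Take $V=V_t$. By (6) and the monotonicity of the error matrix,
$$I_P(\alpha'J_t)\le\tfrac1dI(W;D_n,G_{\alpha'J_t})\le\tfrac1dI(W;D_n)+\tfrac{\alpha'}2\operatorname{tr}J_t\mathcal V_d(\alpha).$$
For the same reason, since $M(\alpha'J_t)=V_{t+1}$,
$$I_P(\alpha'J_t)-I_P(\alpha J_t)\ge\tfrac{\alpha'-\alpha}2\operatorname{tr}J_tV_{t+1}.$$
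These two inequalities, Lemma B.2 and $V_t\succeq V_{t+1}$ give (3).

For the second claim, suppose that $\varepsilon_d(\alpha)\to0$. A posterior sample $W'$ disagrees with $W$ on a fresh input with probability at most $2\varepsilon_d(\alpha)$. The normalised Gram matrices of $W$ and $W'$ both converge to $Q$ in $L^1$. Lemma A.2 and continuity give $\|W-W'\|_F^2/d\to0$ in probability, and then in mean by uniform integrability. This mean is $2\operatorname{tr}\mathcal V_d(\alpha)$, so the left side of (3) is zero for every $t$.

By (5), $\operatorname{tr}J_t(V_t-V_{t+1})\le2(H(V_t)-H(V_{t+1}))$. Hence
$$0\ge2H(V_t)\Big(\frac1\Gamma-\frac\alpha{\alpha'}\Big)-2\big(H(V_t)-H(V_{t+1})\big).$$
If $\alpha'>\Gamma\alpha$, letting $t\to\infty$ gives $H(V_\infty(\alpha'))=0$. By Lemma A.1(a), $V_\infty(\alpha')=0$. ∎

*Proof of Theorem 2.1(i).* Here $Q=\sigma^2\mathrm{Id}$, $V_t=\sigma^2v_t\,\mathrm{Id}$, and $J_t$ is a multiple of the identity. Thus
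$$0<2H(V_t)=2H_k(v_t)\le2\Gamma_kv_tH_k'(v_t)=\Gamma_k\operatorname{tr}J_tV_t,$$
where $\Gamma_k\in[2,3]$ by Appendix C. The preceding proof uses its hypothesis only at the iterates, so $\alpha_{\rm alg}\le\Gamma_k\alpha_{\rm IT}$. Dividing (3) by the positive scalar $J_t$ and letting $t\to\infty$ gives (2). ∎

## Appendix C Entropy and Fisher information

For a partition of standard Gaussian space into cells with masses $p_l$ and centroids $c_l$, put
$$h=\sum_lp_l\ln(1/p_l),\qquad f=\sum_lp_l|c_l|^2.$$
Given $\omega$, the label partitions the space of $\xi$ into at most $k$ convex polyhedra. By (4),
$$H(V)=\mathbb E_\omega h,\qquad\operatorname{tr}(J(V)V)=\mathbb E_\omega f.\tag{7}$$

### C.1 Scalar inequalities

Let $\varphi,\Phi$ be the Gaussian density and distribution function, and let $U=\varphi\circ\Phi^{-1}$. Let $h_2$ be the binary entropy, $f_2(p)=U(p)^2/(p(1-p))$, and $\kappa=\frac\pi2\ln2<1.09$.

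**Lemma C.1.** *For $0<p<1$:*

*(a) if $p\le\frac12$, then $\ln(1/p)\le\kappa\,(U(p)/p)^2$;*

*(b) $h_2(p)\le\kappa f_2(p)$, with equality at $p=\frac12$;*

*(c) $p\ln(1/p)\le\frac34f_2(p)$.*

*Proof.* Write $p=\Phi(-t)$, $\Lambda=\ln(1/p)$ and $\lambda=\Lambda'(t)=U(p)/p$. The function $\lambda(t)$ is convex, and $\lambda'=\lambda(\lambda-t)\in(0,1)$ [15]. So $\lambda^2$ is a convex function of $\Lambda$, with slope $2\lambda'$. We use its tangents at $t=0$ and at $t=1$, where $\lambda=1.5251\ldots$ and $\Lambda=1.8410\ldots$. They give
$$\kappa\lambda^2-\Lambda\ge(2\ln2-1)(\Lambda-\ln2),\qquad\lambda^2\ge1.6\Lambda-0.63.\tag{8}$$
The first inequality proves (a).

(b) By symmetry take $t\ge0$. If $t\ge2$, then $\Lambda>3.78$, and (8) gives
$$h_2\le p(1+\Lambda)\le\kappa p\lambda^2\le\kappa f_2.$$
For $t\le2$ we use Owen's formula [16],
$$m:=4p(1-p)=\frac4\pi\int_0^1\frac{e^{-t^2(1+u^2)/2}}{1+u^2}\,du,$$
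which shows that $\ln m$ is convex in $t^2$. Since $\ln m=0$ at $t=0$ and $\ln m<-2.41$ at $t=2$, we get $m\le e^{-0.6t^2}$ on $[0,2]$. Topsøe's inequality [17] states that $h_2\le(\ln2)\,m^{1/\ln4}$. As $f_2=\frac2\pi e^{-t^2}/m$, it follows that $h_2/f_2\le\kappa\,m^{1.72}e^{t^2}\le\kappa$.

(c) If $p\ge\frac12$, then $p\ln(1/p)\le h_2/2$ and (b) applies. If $p\le\frac12$, we need $\lambda^2\ge\frac43\Lambda(1-e^{-\Lambda})$. By (8) it suffices that $\frac4{15}\Lambda(1+5e^{-\Lambda})\ge0.63$. The left side is increasing because $5e^{-2}<1$, and it exceeds $0.64$ at $\Lambda=\ln2$. ∎

### C.2 Proof of Theorem 2.1(iii)

By (7), $H_k/(vH_k')=2\,\mathbb Eh/\mathbb Ef$. For $k=2$ the cells are half-spaces, so $h=h_2(p_1)$ and $f=f_2(p_1)$. Lemma C.1(b) gives $\Gamma_2\le2\kappa=\pi\ln2$, and this value is approached as $v\to1$.

For general $k$ we may take $y=\arg\max(b+\xi)$ with $\xi\sim\mathcal N(0,I_k)$, since the component of $\xi$ along $\mathbf 1$ is independent of $y$. The $\eta$-neighbourhood of cell $l$ lies inside the cell obtained by increasing $b_l$ by $\sqrt2\eta$. Gaussian isoperimetry therefore gives
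$$\mathbb E[\xi_l\mathbf 1_{y=l}]=\partial p_l/\partial b_l\ge U(p_l)/\sqrt2.$$
By the Cauchy–Schwarz inequality and Lemma C.1(c),
$$f=\sum_l\operatorname{Var}\mathbb E[\xi_l\mid y]\ge\sum_l\frac{\mathbb E[\xi_l\mathbf 1_{y=l}]^2}{p_l(1-p_l)}\ge\frac12\sum_lf_2(p_l)\ge\frac23h.$$
Hence $\Gamma_k\le3$.

Finally, $H_k(v)\ge1-\mathbb E\sum_lp_l^2\ge c\sqrt v$, by Lemma A.2 applied to two fields sharing the same $\omega$. Integrating $H_k\le\Gamma_kvH_k'$ gives $H_k(v)\le H_k(1)v^{1/\Gamma_k}$. Letting $v\to0$ forces $\Gamma_k\ge2$. ∎

### C.3 Proof of Theorem 2.2(i)

By (7) and Proposition 2.3, it is enough to prove the following.

**Lemma C.2.** *Every partition of Gaussian space into at most $k$ convex polyhedra satisfies $h\le(\ln k+8)f$.*

*Proof.* Let $\Sigma_l\preceq\mathrm{Id}$ be the covariance of cell $l$, and put $\tau_l=\operatorname{tr}(\mathrm{Id}-\Sigma_l)$ and $\theta_l=\min(\tau_l,1)$. The law of total covariance gives $\sum_lp_l\tau_l=f$.

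Suppose that $\tau_l<1$. The cell then has variance at least $1-\tau_l$ in every direction. A non-negative random variable with a log-concave density has mean at least its standard deviation [18]. So $c_l$ lies at distance at least $\sqrt{1-\tau_l}$ from every facet hyperplane. Let $\sigma$ be the Gaussian surface measure on the boundary of the cell and $\mathbf n$ the outer normal. The divergence theorem and Gaussian isoperimetry give
$$p_l\tau_l=\int\langle\xi-c_l,\mathbf n\rangle\,d\sigma\ge\sqrt{1-\tau_l}\;U(p_l).$$
In all cases, therefore, $(1-\theta_l)(U(p_l)/p_l)^2\le\theta_l^2$.

Let cell $1$ be the largest, and assume $\epsilon=1-p_1>0$, as otherwise $h=0$. For $l>1$ we have $p_l\le\frac12$ and $(U(p_l)/p_l)^2\ge2/\pi$. With Lemma C.1(a), this yields
$$\theta_l\ge\tfrac12,\qquad(1-\theta_l)\ln(1/p_l)\le\kappa.$$
Set $T=\sum_{l>1}p_l\theta_l$, so that $\epsilon/2\le T\le f$. Split each $p_l$ as $p_l\theta_l+p_l(1-\theta_l)$ and apply Jensen's inequality to the first part:
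$$h-h_2(\epsilon)=\sum_{l>1}p_l\ln\frac\epsilon{p_l}\le T\ln\frac{k\epsilon}T+\kappa\epsilon\le f\ln k+\Big(\frac1e+\kappa\Big)\epsilon.$$

It remains to bound $h_2(\epsilon)\le\epsilon(1+\ln(1/\epsilon))$. If $\epsilon\ge\frac12$, this is at most $1.7\epsilon$. Otherwise write $\epsilon=\Phi(-t)$ with $t>0$. Every half-space containing cell $1$ has mass at least $\Phi(t)$, so the cell contains the ball of radius $t$ about the origin. The other centroids lie outside this ball, and so $f\ge\epsilon t^2$. Since $\lambda(t)\le0.8+t$, we have $\ln(1/\epsilon)\le1.02+t^2$.

In both cases $h_2(\epsilon)\le2.02\epsilon+f$. Altogether,
$$h\le(\ln k+1)f+3.5\epsilon\le(\ln k+8)f.\qquad∎$$

## Appendix D Proof of Proposition 3.1

Constants $c,C$ below do not depend on $\rho$, and $d$ is taken large after $\rho$ is fixed.

### D.1 The algorithmic threshold

Let $\alpha=\beta h_\rho$ with $\beta j_*<2$. There is $\delta>0$ such that, for small $\rho$ and all $0\prec V\preceq Q$,
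$$V\succeq(1-\delta)V_*\quad\Longrightarrow\quad\beta\,a_j^\top J(V)a_j\le2-\delta\quad\text{for all }j.$$
For Teacher I this follows from the monotonicity and continuity of $J$, since $a_j^\top J(V_*)a_j=j_*$ under $Q_0$. For Teacher II it follows from $J\preceq V^{-1}$.

Take such a $V$ and observe $w$ through the Gaussian channel with $R=\alpha J(V)$. If $u$ and all $s_i$ with $i\ne j$ are revealed, we are left with $\mu B+Z$. Here $B=\sqrt\rho\,s_j$ is Bernoulli$(\rho)$, $Z$ is standard Gaussian, and $\mu^2\le(2-\delta)\ln(1/\rho)$.

Given $B=1$, the posterior odds are $\frac\rho{1-\rho}e^{\mu^2/2+\mu Z}$, which tend to zero in probability. The mean posterior variance of $s_j$ equals $1-\mathbb E[\mathbb P(B=1\mid\mu B+Z)\mid B=1]$. It therefore tends to $1$, uniformly in $V$.

If only $u$ is revealed, the mean posterior covariance of $s$ is at most $I_r$, and its diagonal still tends to $1$. It thus tends to $I_r$. Revealing $u$ only decreases the error, so $M(R)\succeq(1-\delta)V_*$ for small $\rho$.

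Since $V_0\succeq(1-\rho)V_*$, induction gives $V_t\succeq(1-\delta)V_*$ for all $t$. The limit $V_\infty$ is non-increasing in $\alpha$, so $\alpha_{\rm alg}\ge\beta h_\rho$.

### D.2 The information-theoretic threshold

Let $\alpha=\beta h_\rho$ with $\beta H_*>r$. Call a matrix *typical* if its rows lie in the support of $P$ and each value has empirical frequency within $d^{-1/3}$ of its probability. The teacher is typical with high probability. The learner returns any typical matrix that reproduces all the labels.

Fix a typical teacher $W$ and a typical candidate $W'$, with sets of nonzero rows $S$ and $S'$. Both sets have size $(r\rho+O(\rho^2))d$, and their sizes differ by $o(d)$. Put
$$K=S\cap S',\qquad\theta=\frac{|S\setminus K|}{r\rho d}.$$
Then $|S'\setminus S|=\theta r\rho d+o(d)$. We split the candidates at a constant $\theta_0$ chosen below.

**Candidates with $\theta<\theta_0$ —** Fix $\eta>0$, and suppose that $W'$ differs from $W$ in $\nu\rho d$ rows with $\nu\ge\eta$. Necessarily $\nu\le3r$. Distinct row values are at distance at least $c/\sqrt\rho$, so $\|W-W'\|_F^2/d\ge c\nu$. By Lemma A.2 and continuity, $W'$ misclassifies each sample with probability at least $c_1\sqrt\nu$, where $c_1$ does not depend on $\rho$, $\eta$ or $\theta_0$.

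At most $\min(\nu,2r\theta_0)\rho d\le\sqrt{2r\theta_0\nu}\,\rho d$ of the differing rows lie outside $S$. We count the positions inside $S$, the positions outside $S$, and the values, using $\sum_{i\le N}\binom Mi\le(eM/N)^N$ and $\nu\ln(C/\nu)\le C'\sqrt\nu$. The number of these candidates is at most
$$\exp\Big(\sqrt\nu\,\big(\sqrt{2r\theta_0}\,h_\rho+C\rho\big)d\Big).$$
Each is consistent with probability at most $e^{-c_1\sqrt\nu\,n}$. Choose $\theta_0$ so that $\sqrt{2r\theta_0}=\beta c_1/2$. For all $\rho$ below a bound independent of $\eta$, a union bound over candidates and over $\nu$ excludes all of them with high probability.

**Candidates with $\theta\ge\theta_0$ —** Define $\delta$ by $4\beta\delta=\theta_0(\beta H_*-r)$. Given the input coordinates $x_K$, the teacher's fields have covariance $V_K=\frac1d\sum_{i\in S\setminus K}w_iw_i^\top$.

All but $O(\rho^2d)$ rows in $S$ equal some $a_j/\sqrt\rho$, and each of these values occurs $(\rho+O(\rho^2))d$ times. Hence $V_K\succeq\sum_jt_ja_ja_j^\top$ for some $t\in[0,1]^r$ with mean $\bar t\ge\theta-C\rho$. Under $Q_0$,
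$$H\Big(\sum_jt_ja_ja_j^\top\Big)\ge\bar tH_*,$$
by Lemma A.1(d) for Teacher I and by concavity for Teacher II. Monotonicity and uniform continuity of $H$ now give $\mathsf H(y\mid x_K)\ge\theta H_*-\delta$ for small $\rho$, uniformly in $K$.

The variables $\ell_\mu=-\ln\mathbb P(y_\mu\mid x_{\mu,K})$ are i.i.d. and non-negative, with $\mathbb E\ell_\mu^2\le k$. The Chernoff bound for the lower tail gives
$$\mathbb P\Big(\sum_\mu\ell_\mu\le n(\theta H_*-2\delta)\Big)\le e^{-n\delta^2/(2k)}.$$
There are at most $e^{C\rho d}$ sets $K$, and $h_\rho/\rho\to\infty$. So for small $\rho$, with high probability, none of these events occurs.

Now condition on the input coordinates in $S'$. The labels of $W'$ are then fixed, while those of the teacher have law $\prod_\mu\mathbb P(\cdot\mid x_{\mu,K})$. Consequently
$$\mathbb P\Big(W'\text{ is consistent and }\sum_\mu\ell_\mu>n(\theta H_*-2\delta)\Big)\le e^{-n(\theta H_*-2\delta)}.$$
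For each $K$ there are at most $\exp(\theta rh_\rho d+C\rho d)$ candidates. Summing over candidates and over $K$ gives at most $\exp(-2\beta\delta h_\rho d+C\rho d)$, which tends to zero for small $\rho$.

**Conclusion —** For small fixed $\rho$ and every $\eta>0$, the learner's output differs from $W$ in fewer than $\eta\rho d$ rows with high probability. The rows are bounded, so its generalisation error tends to zero. Hence $\alpha_{\rm IT}\le\beta h_\rho$. ∎
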